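# Polynomial-Time Prediction with a Gaussian Kernel of Unknown Bandwidth Matrix, Given Approximate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a function of norm at most $H$ in the reproducing kernel space of a Gaussian kernel on $\mathbb R^n$. The bandwidth matrix of the kernel is unknown, and may have any rank and any orientation. Between trials the learner may query the function at points of its choice, and the answers may carry adversarial errors of inverse polynomial size. We give a randomized two-layer algorithm which, with high probability and on any bounded sequence of patterns, predicts to within $\varepsilon$ on all but polynomially many trials and spends polynomial time on each trial.

Here polynomial means polynomial jointly in $n$, in $H/\varepsilon$, and in the logarithm of the ratio between the diameter of the data and the smallest width. Time is counted in operations on real numbers. We assume nothing about the distribution of the patterns, or about the number, separation or coefficients of the Gaussians that make up the function. The same guarantee without queries would give a polynomial-time algorithm for juntas of logarithmic size.

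## 1 Introduction

This paper rests on a lemma about two copies of a function (Lemma 4). If $f$ lies in any Gaussian kernel space, then a product of two values of $f$, taken at suitably mixed arguments, is a Hilbert–Schmidt kernel. The mixing does not depend on the bandwidth. We use this to predict $f$ without ever estimating its kernel.

The result is Theorem 2. Suppose that the patterns have diameter at most one, that no width is below $2^{-b}$, and that queries anywhere in $\mathbb R^n$ are answered to within $H(nH/\varepsilon)^{-C}$, where $C$ is an absolute constant. Then a polynomial-time algorithm errs by more than $\varepsilon$ on at most $b\,(nH/\varepsilon)^{C}$ trials, with high probability.

In [1] Herbster bounds the loss of the K-LMS-NET algorithm relative to a union of isotropic Gaussian spaces, and in [2] he approximates its predictions in polynomial time on discretized domains. That algorithm integrates over one width. A bandwidth matrix has $n(n+1)/2$ parameters, and a grid over them is exponentially large. Sample complexity bounds for learning the kernel [3, 4] do not address this computation. In practice the parameters are tuned by local search [5], and recent guarantees for learning the metric concern particular statistical models [6].

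With queries, the kernel machine extraction methods of [7, 8] take the kernel parameters as known or test candidate values, and the query algorithms of [9] are for Gaussian patterns. We know of no earlier algorithm for our class, with or without queries, that is polynomial in both $n$ and $H/\varepsilon$ on arbitrary patterns.

Queries are known to suffice for functions whose Hankel matrices have low rank, exactly [10] or in approximate and probabilistic forms [12, 13]. Our functions lack this property. Even for a single Gaussian, the matrix $f(u+u')$ has exponentially large submatrices close to the identity. However, the product $f(z+u)f(z+iu)$ has no Gaussian envelope, since every quadratic form changes sign under $u\mapsto iu$. We learn such products and recover $f$ from a differential equation that they determine. This works only near $z$, where "near" refers to the unknown metric. Section 2 removes that restriction, and Section 3 builds the local learner.

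Several tools are borrowed. Lemma 5 follows the table method of [10], with the maximal-volume selection of cross approximation [11]. As in [12, 13], it solves an optimization problem at prediction time so that errors do not compound. We also use barycentric spanners [14] and the Riesz–Boas differentiation formula [15].

### 1.1 Preliminaries and notation

For a positive semidefinite matrix $Q$ write $\|v\|_Q^2=v^{\top}Qv$ and $k_Q(x,x')=\exp(-\|x-x'\|_Q^2/2)$. The associated Hilbert space is $\mathcal H_Q$. Unmarked vector norms are Euclidean. Throughout, $n\ge2$ and $b\ge1$ are integers.

We use the mistake-bound model [16] with queries [17]. An unknown $Q\preceq4^bI$ and an unknown $f\in\mathcal H_Q$ of norm at most $H$ are fixed. A *$\tau$-oracle* returns, for any $x\in\mathbb R^n$, a value $\hat f(x)$ with $|\hat f(x)-f(x)|\le\tau$. Answers used in updates are stored, so we may treat $\hat f$ as a function.

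On trial $t$ an adversary presents a pattern $x_t$ from a set of diameter at most one. The learner must predict $\hat y_t$ *without querying*. Afterwards it may query until the next trial begins. It knows $n,b,H$ and $\varepsilon$. Arithmetic operations, elementary functions, queries and draws from standard univariate distributions have unit cost. Until Theorem 2 we take $H=1$ and $\varepsilon\le1/2$.

Since $k_Q$ is the Fourier transform of the normal law $\gamma_Q=N(0,Q)$, we can write
$$f(x)=\int e^{i\omega\cdot x}\,d\nu(\omega),\qquad d\nu=\psi\,d\gamma_Q,\quad \|\psi\|_{L^2(\gamma_Q)}\le1 .$$
By Cauchy–Schwarz, for $s>0$ and $t\in\mathbb C$,
$$|\nu|(\mathbb R^n)\le1,\qquad |\nu|\{|\omega\cdot v|>s\}\le\sqrt2\,e^{-s^2/(4\|v\|_Q^2)},\qquad |f(z+tv)|\le e^{(\operatorname{Im}t)^2\|v\|_Q^2}.\tag{1}$$

**Lemma 1.** *Let $0<s\le1$. A set of points on which $|f|\ge s$, with pairwise squared $Q$-distances above $2\ln(2/s^2)$, has at most $2/s^2$ elements.*

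*Proof.* Given $r$ such points, take the inner product of $f$ with $\sum_j\operatorname{sign}(f(x_j))k_Q(x_j,\cdot)$. This gives $r^2s^2\le r+r^2s^2/2$. ∎

**Lemma 2.** *Let $t_0,\dots,t_K\in\mathbb C$ satisfy $|t_j|=j/K$, and let $l_j$ be their Lagrange polynomials. Let $g$ be entire with $|g|\le B$ on $|t|\le\rho$, where $\rho\ge4$. Then for $|t|\le2$,*
$$\sum_j|l_j(t)|\le17^K,\qquad\Big|g(t)-\sum_jl_j(t)g(t_j)\Big|\le2B\Big(\frac3{\rho-1}\Big)^{K+1}.$$
*In particular, if $\rho=7$ then $|g(t)|\le17^K\max_j|g(t_j)|+2^{-K}B$.*

*Proof.* Since $|t_j-t_{j'}|\ge|j-j'|/K$, we have $|l_j(t)|\le(3K)^K/(j!\,(K-j)!)$. These bounds sum to at most $(6e)^K$. The second claim follows from Hermite's remainder formula
$$\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{g(\zeta)}{\zeta-t}\prod_j\frac{t-t_j}{\zeta-t_j}\,d\zeta.\qquad∎$$

## 2 Predicting everywhere from local predictors with the ATLAS algorithm

The learner cannot tell whether a vector is short in the metric $Q$. It therefore trusts vectors to be short, and tests each consequence of this trust that it uses. A failed test leaves a witness that excludes all similar vectors from then on.

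**Parameters.** Put $R_0=2\ln(8/\varepsilon^2)$, and let $K_0$ be the least integer with $e^{13R_0}2^{-K_0}\le\varepsilon/4$. Put
$$\theta=17^{-K_0}\varepsilon/16,\qquad R=2\ln(8/\theta^2).$$
Then $K_0$, $R$ and $\ln(1/\theta)$ are $O(\ln(1/\varepsilon))$. Call $v$ *short* if $\|v\|_Q^2\le R$. For constants $C_0$ and $\kappa$ let
$$\Omega=\kappa\ln(n/\varepsilon),\quad N=e^\Omega,\quad \tau_2=N^{-C_0},\quad\tau_1=\frac{\tau_2}{45n^2},\quad\tau=\frac{\tau_1}{12N^{120}} .$$
The constant $C_0\ge1$ comes from Section 3 and does not depend on $\kappa$. We then take $\kappa$ so large that $N$ exceeds $n$, $4/\theta$ and any required absolute constant, and that
$$2\sqrt2\,e^{-\Omega^2/(1024R)}\le\tau_1 .\tag{2}$$
This is possible because the exponent on the left is quadratic in $\kappa$, while $\ln(1/\tau_1)$ is linear in $\kappa$.

**Multipliers.** A *multiplier of mass $B$* is a function $\sigma(\omega)=B\,\mathbb E[s\,e^{i\omega\cdot X}]$, where the sign $s$ and the point $X$ can be sampled efficiently. Masses multiply under products and add under differences. We have $\int\sigma\,d\nu=B\,\mathbb E[sf(X)]$. So for $B\le6N^{120}$, Hoeffding's inequality lets us estimate this integral to within $\tau_1$, with failure probability $\delta'$, from $O(B^2\tau_1^{-2}\ln(2/\delta'))$ queries. We assume for now that all such estimates are correct.

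We need two multipliers. The first comes from the triangle wave
$$\operatorname{tri}(s)=\frac{8\Omega}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi s}{2\Omega},$$
which equals $s$ on $[-\Omega,\Omega]$ and is bounded by $\Omega$. The series shows that $i\operatorname{tri}(\omega\cdot v)$ is a multiplier of mass $\Omega$. Taking a Poisson number of independent factors shows that $e^{it\operatorname{tri}(\omega\cdot v)}$ is a multiplier of mass $N^{|t|}$ for real $t$.

The second is $\chi(\omega\cdot v)$, where $\chi(s)=2(1-2|s|/\Omega)_+-(1-4|s|/\Omega)_+$. It has mass 3, since each of the two triangles is the characteristic function of a Fejér density. The function $\chi$ takes values in $[0,1]$, equals 1 for $|s|\le\Omega/4$, and vanishes for $|s|\ge\Omega/2$.

**Trusted vectors.** The algorithm keeps a finite set $V$ of *trusted* vectors. It always contains the short vectors $2^{-b}e_1,\dots,2^{-b}e_n$. A *representation* of $w$ is a real vector $\xi$ with $V\xi:=\sum_{v\in V}\xi_vv=w$. The least $\ell_1$ norm of a representation is
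$$\|w\|_V=\max\{q\cdot w:\ |q\cdot v|\le1\text{ for all }v\in V\}.$$
In polynomial time we can find a representation with at most $n$ nonzero entries and norm at most $\|w\|_V+1$. To do so, approximately minimize $\|\xi\|_1+2^b\|w-V\xi\|_1$ by the ellipsoid method [18], express the residual by the vectors $2^{-b}e_j$, and eliminate linear dependencies.

For a point $z$ and *complex* $\xi$ define the entire function
$$F_z(\xi)=\int\exp\Big(i\omega\cdot z+i\sum_v\xi_v\operatorname{tri}(\omega\cdot v)\Big)d\nu(\omega).$$
Whatever the lengths of the trusted vectors,
$$F_z(0)=f(z),\qquad|F_z(\xi)|\le N^{\|\xi\|_1},\qquad|\partial_\zeta^jF_z(\xi)|\le(\Omega\|\zeta\|_1)^j\quad(\xi,\zeta\text{ real},\ j\ge0).\tag{3}$$

**Audits.** An *audit* of $(z,\xi)$ checks that $F_z(\xi)$ is close to $f(z+V\xi)$. It applies to real $\xi$ with $\|\xi\|_1\le120$ and support $v_1,\dots,v_d$, where $d\le4n^2$. Let
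$$\phi_a(\omega)=\exp\Big(i\omega\cdot z+i\sum_{j\le a}\xi_{v_j}\operatorname{tri}(\omega\cdot v_j)+i\sum_{j>a}\xi_{v_j}\,\omega\cdot v_j\Big),\qquad\sigma_a=\phi_a-\phi_{a-1}.$$
The audit estimates each $\int\sigma_a\,d\nu$. If some estimate exceeds $10\tau_1$ in modulus, the audit *fails*: the vector $v_a$ is *refuted* and $\sigma_a$ is its *witness*.

A vector $v'$ *passes screening* if, for every stored witness $\sigma$, the estimate of $\int\sigma(\omega)\chi(\omega\cdot v')\,d\nu$ has modulus at least $5\tau_1$.

**Lemma 3.** *(a) If an audit of $(z,\xi)$ does not fail, then $f(z+V\xi)$ and $\hat f(z+V\xi)$ are within $\tau_2$ of $F_z(\xi)$.*

*(b) A short vector is never refuted and always passes screening.*

*(c) Once $v$ is refuted, no $v'$ with $\|v-v'\|_Q^2\le16R$ passes screening.*

*Proof.* The integrals $\int\sigma_a\,d\nu$ sum to $F_z(\xi)-f(z+V\xi)$, and each has modulus at most $11\tau_1$. This gives (a).

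By (1) and (2), a function bounded by 2 and supported on $\{|\omega\cdot u|>\Omega/4\}$ has integral of modulus at most $\tau_1$ whenever $\|u\|_Q^2\le16R$. A witness $\sigma$ for $v$ is bounded by 2, vanishes where $|\omega\cdot v|\le\Omega$, and has $|\int\sigma\,d\nu|>9\tau_1$. Hence $v$ is not short.

If $v'$ is short, apply the same bound to $\sigma(\omega)(1-\chi(\omega\cdot v'))$. The screening integral then exceeds $8\tau_1$ in modulus, which completes (b).

In (c), the function $\sigma(\omega)\chi(\omega\cdot v')$ is supported on $\{|\omega\cdot(v-v')|>\Omega/2\}$. So the screening integral has modulus at most $\tau_1$. ∎

**Definition 1.** A *local unit* is attached to a centre $z$ with $|f(z)|\ge1/N$. Given $w$ with $\|w\|\le1$, it computes an estimate of $f(z+w)$ from its state, deterministically and without queries.

It can be *trained* on such a $w$, supplied with a representation of norm at most 24 with at most $n$ nonzero entries. Training may use queries and audits. As long as no audit fails, we require the following.

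1. The state changes at most $bN^{C_0}$ times.
2. If training on $w$ leaves the state unchanged, then the estimate of $f(z+w)$ is correct to within $2/N$.
3. Each call uses at most $N^{C_0}$ operations, queries and audits.

The units form the first layer of the algorithm. The second layer decides which unit to believe, using fences and rays.

**Fences.** Each centre $z$ has a set $Y_z$ of *obstacles*. For each $y\in Y_z$ we run the central-cut ellipsoid method, from the ball of radius $2^b\sqrt n$, on the constraints
$$q\cdot(y-z)\ge3,\qquad|q\cdot v|\le1\quad(v\in V).\tag{4}$$
The centre of the current ellipsoid is $q_y$. The obstacle is *live* until it has received $J=\lceil2n(n+1)\ln(2^{b+3}\sqrt n)\rceil+1$ cuts. The *cell* of $z$ is
$$\mathcal P_z=\{x:\ q_y\cdot(x-z)\le1\text{ for all live }y\in Y_z\}.$$
It is convex and contains $z$.

**Rays.** For $s=1,\frac12,\dots,2^{-b}$, *block* $s$ is the set $\{s(1-j/(2K_0)):0\le j\le K_0\}\subset[s/2,s]$. Let $\mathcal T$ be the union of the blocks. If $|f(z)|\ge\varepsilon/2$ and $\|s(x-z)\|_Q^2\le R_0$, then
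$$\max_{t\in\text{block }s}|f(z+t(x-z))|\ge4\theta.\tag{5}$$
To see this, apply Lemma 2 at $t=2$ to the function $t\mapsto f(z+s(1-t/2)(x-z))$. By (1) it is bounded by $e^{13R_0}$ on $|t|\le7$. For patterns $x$ and $z$, the distance condition always holds when $s=2^{-b}$.

---

**Parameters:** $n,b,\varepsilon$.

**Initialization:** no witnesses, no centres, and $V=\{2^{-b}e_1,\dots,2^{-b}e_n\}$.

**Predict:** receive $x$. A centre $z$ *abstains* if $x\notin\mathcal P_z$, or if its estimates of $f(z+t(x-z))$ have modulus at most $2\theta$ for all $t$ in some block. If all centres abstain, predict 0. Otherwise predict the estimate of $f(x)$ given by the first centre that does not abstain, clipped to $[-1,1]$.

**Update:** query $\hat f(x)$, and do nothing if the prediction is within $3\varepsilon/4$ of it. Otherwise, for each centre $z$:

- let $t_z$ be the largest $t\in\mathcal T$ with $|\hat f(z+t(x-z))|\ge\theta$, and put $y_z=z+t_z(x-z)$;
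- add to $V$ each vector $y_z-y$, for $y\in Y_z\cup\{z\}$, that passes screening.

Then try the following steps in order, stopping after the first one that changes anything.

1. If some live $q_y$ violates (4), make one cut.
2. For each $z$ with $x\in\mathcal P_z$, compute a representation of $y_z-z$. If its norm exceeds 6, add $y_z$ to $Y_z$.
3. For each $z$ with $x\in\mathcal P_z$, train its unit on $t(x-z)$ for all $t\in\mathcal T$ with $t\le4t_z$. Use multiples of the representation from step 2.
4. Make $x$ a centre, with a new unit and no obstacles.

**Restart:** if an audit fails, store its witness and reset everything except the witnesses.

*Algorithm 1: the ATLAS algorithm*

---

**Theorem 1.** *Suppose that the ATLAS algorithm is run with local units and a $\tau$-oracle. With probability at least $1-\delta$, we have $|\hat y_t-f(x_t)|\le\varepsilon$ on all but $bN^{O(C_0)}$ trials, and each trial takes time polynomial in $N^{C_0}$, $b$ and $\ln(2/\delta)$.*

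*Proof.* A trial without an update has error at most $\varepsilon$, so we count updates. By (5) every $t_z$ exists, and $|f(y_z)|\ge\theta/2$. We show below that every centre has $|f(z)|\ge\varepsilon/2$. All these points lie in the convex hull of the patterns, so trusted vectors have Euclidean length at most one. We first count the updates between two restarts, during which $V$ only grows.

*Step 4.* Suppose that steps 1–3 change nothing, and let $z$ be a centre with $x\in\mathcal P_z$. Its estimates at all $t\le4t_z$ are correct to within $2/N\le\theta/2$.

If $t_z\ge1/2$, this includes its estimate of $f(x)$. If $t_z<1/2$, some block lies in $(t_z,4t_z]$. On that block $|f|\le3\theta/2$, so $z$ abstained. Thus any centre that did not abstain would have predicted too well to cause an update. Hence the prediction was 0, and $|f(x)|\ge\varepsilon/2$. In particular $y_z=x$ for every centre $z$.

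Suppose now that $\|x-z\|_Q^2\le R_0$ for some centre $z$. Then $x-z$ is short, so it is in $V$. Since step 1 made no cut, $x\in\mathcal P_z$. All estimates of $z$ along the ray are then correct to within $\theta/2$, and (5) shows that $z$ did not abstain. This is a contradiction. So the centres have pairwise squared $Q$-distances above $R_0$, and by Lemma 1 there are at most $8/\varepsilon^2$ of them.

*Step 2.* An obstacle $y$ that is no longer live has $\|y-z\|_V\le4$. Otherwise some $q$ has $q\cdot(y-z)>4$ and $|q\cdot v|\le1$ on $V$. The ball of radius $1/8$ about $7q/8$ then satisfies (4), and so survives every cut. This is impossible after $J$ cuts, since each cut multiplies the volume by at most $e^{-1/(2n+2)}$.

Suppose that step 2 adds $y_z$, and that $y_z-y$ is short for an earlier $y\in Y_z$. Then $y_z-y\in V$. There are two cases.

- If $y$ is live, then $q_y$ satisfies (4), and $y_z\in\mathcal P_z$ by convexity. Hence $q_y\cdot(y-y_z)\ge2$, contradicting (4).
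- If $y$ is not live, then $\|y_z-z\|_V\le5$. The computed representation then has norm at most 6, so $y_z$ would not have been added.

By Lemma 1, each centre therefore has at most $8/\theta^2$ obstacles.

*Steps 1 and 3.* These account for at most $J$ updates per obstacle and $bN^{C_0}$ updates per centre.

*Restarts.* By Lemma 1, the set $\{|f|\ge\theta/2\}$ is covered by at most $8/\theta^2$ balls of $Q$-radius $\sqrt R$. Each refuted vector is a difference of two points of this set, and it passed screening against all earlier witnesses. By Lemma 3(c), no two refuted vectors arise from the same ordered pair of balls. So there are at most $64/\theta^4$ restarts.

Multiplying these counts gives the bound on updates. It also bounds $|V|$, the number of multiplier estimates and the work per trial by polynomials. A union bound over the estimates, and over the exponential tails of the Poisson variables used in sampling, gives the stated probability. ∎

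## 3 A local unit that works for every bandwidth matrix

**Definition 2.** A function $\Psi:\mathbb R^n\times\mathbb R^n\to\mathbb C$ is *$G$-split* if $\Psi(u,u')=\langle\Phi(u),T\Phi'(u')\rangle$, where $\Phi$ and $\Phi'$ map into the unit balls of Hilbert spaces and $T$ has Hilbert–Schmidt norm at most $G$.

Suppose that $\Psi_1,\dots,\Psi_r$ are 1-split, and let $B=\sum_j|c_j|$. Then $\sum_jc_j\Psi_j$ is $B\sqrt r$-split. This follows by taking direct sums, with the $j$th feature maps scaled by $\sqrt{|c_j|/B}$.

**Lemma 4.** *For all $y,z\in\mathbb R^n$ and all real $s,t$, the function $\Psi(u,u')=f(y+u-stu')\,f(z+su+tu')$ is 1-split.*

*Proof.* The value $\Psi(u,u')$ is the inner product of $f\otimes f$ with $k_Q(y+u-stu',\cdot)\otimes k_Q(z+su+tu',\cdot)$. Take two such vectors whose arguments differ by $(\Delta,\Delta')$. Their inner product is
$$e^{-\|\Delta-st\Delta'\|_Q^2/2}\;e^{-\|s\Delta+t\Delta'\|_Q^2/2}=e^{-(1+s^2)\|\Delta\|_Q^2/2}\;e^{-t^2(1+s^2)\|\Delta'\|_Q^2/2},$$
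because the cross terms cancel. So $\Psi$ has norm at most one in the space of a product of two kernels with unit diagonal. That space is the Hilbert tensor product of the two factor spaces, and its norm is the Hilbert–Schmidt norm. ∎

At $s=t=i$ the function in Lemma 4 formally becomes $f(y+u+u')f(z+iu+iu')$, which depends only on $u+u'$. The next lemma learns functions of this kind.

Fix a basis $d_1,\dots,d_n$ and an integer $m$. Let $\Lambda$ consist of $0$ and the vectors $d_a/m$ and $(d_a+d_{a'})/m$, so that $|\Lambda|\le3n^2$. For $w=\sum_ac_ad_a$ with all $|c_a|\le2$, Newton's forward difference formula gives explicit weights $\gamma_\lambda=\gamma_\lambda(w)$ such that
$$P(w/m)=\sum_{\lambda\in\Lambda}\gamma_\lambda P(\lambda)\ \text{ for every quadratic }P,\qquad\sum_\lambda|\gamma_\lambda|\le\Gamma:=17n^2 .$$

A *table* for a function $W:\mathbb R^n\to\mathbb C$ is a list $I$ of vectors, initially $(0)$, with repetitions allowed. The *row* of a vector $u$ is $A(u)=(W(u+\lambda+u'))_{(\lambda,u')\in\Lambda\times I}$. The table stores the matrix $A$ whose rows are $A(u)$ for $u\in I$. We write $u_j=jw/m$.

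**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Given $G\ge1$ and $0<\beta\le1$, there are numbers $m\ge n$, $r_0$ and $\eta\le\beta$, with $m,r_0,1/\eta\le(nG/\beta)^{c_0}$, and rules for training a table and predicting from it in time polynomial in $nG/\beta$.*

*Suppose that for one fixed $G$-split function $\Psi$, at every training vector $w$, and for all $u,u'\in I\cup\{u_0,\dots,u_m\}$ and $\lambda\in\Lambda$,*
$$|W(u+u'+\lambda)-\Psi(u,u'+\lambda)|\le\eta,\tag{6}$$
$$\Big|W(u+u'+w/m)-\sum_{\lambda'\in\Lambda}\gamma_{\lambda'}W(u+u'+\lambda')\Big|\le Gm^{-3}.\tag{7}$$
*Then $|I|\le r_0$ always. If training on $w$ leaves $I$ unchanged, then the prediction for $w$, which uses only stored values of $W$, is within $\beta$ of $W(w)$.*

*Proof.* Put
$$m=\Big\lceil\frac{368\sqrt{|\Lambda|}\,(\Gamma+2)^2G^2}{\beta^2}\Big\rceil,\qquad\alpha=\frac\beta{4m(\Gamma+2)},$$
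$$r_0=\Big\lfloor\frac{512|\Lambda|G^2}{\alpha^2}\Big\rfloor,\qquad\eta=\frac\alpha{4(r_0+1)\sqrt{|\Lambda|}} .$$
These choices give $\sqrt{r_0}\,Gm^{-3}\le\alpha$.

*Training.* The *leverage* of $u$ is
$$\min_{\mu\in\mathbb C^I}\big(\|\mu\|^2+\alpha^{-2}\|A(u)-\mu A\|^2\big)=A(u)(\alpha^2+A^*A)^{-1}A(u)^* .$$
If some $u_j$ has leverage above one, append it to $I$.

*Size.* Let $D=\det(1+\alpha^{-2}AA^*)$. The new row at least doubles $D$, and the new columns do not decrease it. So $D\ge2^{r-1}$ when $|I|=r$.

Suppose that $r$ reaches $r_0+1$. By (6), $A$ is within $\alpha/4$ in operator norm of a product of three operators whose Hilbert–Schmidt norms are at most $\sqrt r$, $G$ and $\sqrt{r|\Lambda|}$. Let $s_j$ be the singular values of this product. Hölder's inequality for Schatten classes gives $\sum_js_j^{2/3}\le(rG\sqrt{|\Lambda|})^{2/3}$. Using $\ln(1+x)\le3x^{1/3}$, we obtain
$$(r-1)\ln2\le\sum_{j\le r}\ln\Big(\frac98\big(1+2s_j^2/\alpha^2\big)\Big)\le r\ln\frac98+4\big(rG\sqrt{|\Lambda|}/\alpha\big)^{2/3}.$$
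Since $r\ge10$, the last term is at least $r/2$. Hence $r\le512|\Lambda|G^2/\alpha^2$, a contradiction.

*Prediction.* Let $\mu_0\in\mathbb C^I$ be the indicator of the initial entry $0$. For unknowns $\mu_1,\dots,\mu_m\in\mathbb C^I$ define the column vectors
$$\Delta_j(\lambda,u)=[\lambda=0]\,\mu_j(u)-\gamma_\lambda\,\mu_{j-1}(u).$$
With $\alpha'=(\Gamma+2)\alpha$, solve the least-squares problem
$$\min\ \sum_{j=1}^m\big(\|\mu_j\|^2+\|A\Delta_j\|^2/\alpha'^2\big),\tag{8}$$
and predict $\sum_{u\in I}\mu_m(u)W(u)$.

*Accuracy.* Suppose that all $u_j$ have leverage at most one. Choose $\mu_j^\circ$ with $\|\mu_j^\circ\|\le1$ and $\|A(u_j)-\mu_j^\circ A\|\le\alpha$, taking $\mu^\circ_0=\mu_0$. Since $W(u+\lambda+u')$ is symmetric in $u$ and $u'$,
$$(A\Delta_j)(u')=(\mu_jA)(0,u')-\sum_\lambda\gamma_\lambda\,(\mu_{j-1}A)(\lambda,u').$$
For $\mu=\mu^\circ$, (7) therefore gives $\|A\Delta_j\|\le\sqrt{r_0}\,Gm^{-3}+\alpha+\Gamma\alpha\le\alpha'$. So the minimum in (8) is at most $2m$. By Cauchy–Schwarz, the minimizer has $\sum_j\|\mu_j\|\le2m$, $\sum_j\|\mu_{j-1}\|\le2m$ and $\sum_j\|A\Delta_j\|\le2m\alpha'$.

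For the minimizer put $p_j=\sum_u\mu_j(u)W(u+u_{m-j})$. Then $p_0=W(w)$, and $p_m$ is the prediction. By (7), $p_j-p_{j-1}$ is within $\alpha\|\mu_{j-1}\|$ of $A(u_{m-j})\Delta_j$. Replacing $A(u_{m-j})$ by $\mu^\circ_{m-j}A$ gives
$$|A(u_{m-j})\Delta_j|\le\|A\Delta_j\|+\alpha\big(\|\mu_j\|+\Gamma\|\mu_{j-1}\|\big).$$
Summing over $j$ yields $|p_m-p_0|\le4m\alpha'=\beta$. ∎

The next lemma restores the Gaussian envelope that the product removed.

**Lemma 6.** *There is an absolute constant $c_1$ such that for every sufficiently large $N$ there is an integer $K_1\le c_1\ln N$ with the following property. Let $g$ be entire, with $|g(t)|\le N^{24|t|}$ and $|g(0)|\ge1/N$. Suppose that we are given, each to within $N^{-c_1}$, the value $g(0)$ and the values of*
$$X(t)=g(t)g(it),\qquad Y(t)=g'(t)g(it)\qquad(t=0,\tfrac1{K_1},\dots,1).$$
*Then $g(1)$ can be computed to within $1/N$ by solving a least-squares problem of size $O(\ln N)$.*

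*Proof.* Let $K_1=6K_2\le N$, and suppose that the data $\hat g_0,\hat X,\hat Y$ have accuracy $\eta_1=34^{-K_1}$. Below, $c$ denotes absolute constants that do not depend on $K_2$. Among polynomials $P(t)=\sum_jp_jt^j$ of degree at most $\lceil\log_2(1/\eta_1)\rceil$, minimize
$$\sum_j100^j|p_j|^2+\eta_1^{-2}\Big(|P(0)-\hat g_0|^2+\sum_t|P'(t)\hat X(t)-P(t)\hat Y(t)|^2\Big).$$
The $j$th Taylor coefficient of $g$ has modulus at most $N^{384}16^{-j}$, and $g'X-gY=0$. So the Taylor polynomial of $g$ has objective value at most $N^c$.

The minimizer therefore has $|P|\le N^c$ on $|t|\le8$ and $|P(0)-g(0)|\le N^c\eta_1$. Moreover $E=P'X-PY$ has modulus at most $N^c\eta_1$ at the nodes. Lemma 2 gives $|E|\le N^c2^{-K_1}$ on $|t|\le2$.

We have $(P/g)'=E/Z$, where $Z(t)=g(t)^2g(it)$ and $|Z(0)|\ge N^{-3}$. By the maximum principle, the component of $\{|Z|>\frac34|Z(0)|\}$ containing $0$ is unbounded. It thus contains a curve in the closed unit disc that joins $0$ to the unit circle.

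Cover this curve by the closed squares that it meets in a grid of mesh $N^{-c}$. Since $|Z'|\le N^c$ on $|t|\le2$, the mesh can be chosen so that $|Z|\ge N^{-3}/2$ on these squares. They number at most $N^c$ and their union is connected. Integrating $E/Z$ through them from $0$ shows that $|P-g|\le N^c2^{-K_1}$ on the curve.

The curve has a point of each modulus $j/K_2$. A second use of Lemma 2 gives
$$|P(1)-g(1)|\le N^c\big(17^{K_2}2^{-K_1}+2^{-K_2}\big)\le2N^c2^{-K_2}.$$
Take $K_2=\lceil(c+2)\log_2N\rceil$ and output $P(1)$. ∎

**Lemma 7.** *There is an absolute constant $C_0$ such that local units exist for all sufficiently large $N\ge n$.*

*Proof.* Write $F=F_z$, $h=N^{-c_1-30}$ and $\beta=h^2$. Let $K$ be an integer to be chosen below. Put $t_j=j/K$, $l_j=l_j(i)$ and $G=600^KN^9$. Take $m$, $r_0$ and $\eta$ from Lemma 5.

*The state.* The unit holds a basis $d_1,\dots,d_n$, initially $d_a=2^{-b}e_a$, with representations $\xi^a$ of norm at most 24. Put $d_0=0$ and $\xi^0=0$. For $a=0,\dots,n$ it holds a table for
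$$W_a(u)=\hat f(z+hd_a+u)\sum_jl_j\hat f(z+t_ju).$$
Every table entry is stored with a representation of norm at most 24.

*Training.* Let $w=\sum_ac_ad_a$ be given with representation $\xi^w$. If some $|c_a|>2$, replace $d_a$ by $w$ and reset the tables. This at least doubles the absolute determinant of the basis, which starts at $2^{-nb}$ and never exceeds one. So it happens at most $nb$ times.

Otherwise train every table on the vectors $tw$, for $t=0,1/K_1,\dots,1$. Multiples of $w$ are represented by the same multiples of $\xi^w$. Before each such training step, audit every real coefficient vector at which the argument below compares $F$ with $f$ or $\hat f$. These form an explicit list of size polynomial in $n,m,r_0,K$ and $K_1$. Each has norm at most 120 and at most $4n^2$ nonzero entries. We assume that no audit fails.

Define
$$W_a^*(\xi)=F(h\xi^a+\xi)\sum_jl_jF(t_j\xi).$$
After the audits of $h\xi^a+\xi$ and of each $t_j\xi$, Lemma 3(a) gives
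$$|W_a(V\xi)-W_a^*(\xi)|\le3\cdot17^K\tau_2.\tag{9}$$

*Condition (7).* Represent $u+u'$ by the sum of its two representations. Represent the step $tw/m$ and each $\lambda\in\Lambda$ through the basis, as combinations of the $\xi^a$. These increments have norm at most $48n/m$.

By (3), the remainder of the quadratic Taylor expansion of $W_a^*$ along such an increment is at most $17^K(96\,\Omega n/m)^3/6$. The weights $\gamma_\lambda$ reproduce quadratics. So by (9), the left side of (7) is at most
$$(1+\Gamma)\,17^K\big((96\,\Omega n/m)^3/6+3\tau_2\big).$$
This is at most $Gm^{-3}$ when $\tau_2\le m^{-3}$ and $N$ is large.

*Condition (6).* Let
$$\Psi(u,u'')=\sum_{j,j'}l_jl_{j'}\,f(z+hd_a+u-t_jt_{j'}u'')\,f(z+t_ju+t_{j'}u'').$$
By Lemmas 2 and 4 it is $(K+1)17^{2K}$-split, and hence $G$-split. Let $\xi$ and $\xi'$ represent $u$ and $u''=u'+\lambda$, with norms at most 24 and 72. Consider the entire function
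$$\Theta(s,t)=F(h\xi^a+\xi-st\xi')\,F(s\xi+t\xi').$$
By (3) it is bounded by $N^{216\rho}$ when one variable has modulus at most $\rho$ and the other has modulus at most one. Put $E_0=2N^{216\rho}(3/(\rho-1))^{K+1}$.

Apply Lemma 2 to $t\mapsto F(t(\xi+\xi'))$, and then to each variable of $\Theta$ in turn. This gives
$$|W_a^*(\xi+\xi')-\Theta(i,i)|\le E_0,\qquad\Big|\Theta(i,i)-\sum_{j,j'}l_jl_{j'}\Theta(t_j,t_{j'})\Big|\le(1+17^K)E_0.\tag{10}$$
The arguments of $F$ in the last sum are real. Their audits show that the sum is within $3\cdot17^{2K}\tau_2$ of $\Psi(u,u'')$. Together with (9), this bounds the left side of (6) by
$$3\cdot17^KE_0+6\cdot17^{2K}\tau_2.\tag{11}$$

We now fix the constants. Lemma 5 gives $\eta\ge600^{-c_0K}(N^{10}/\beta)^{-c_0}$.

- Choose the absolute constant $\rho$ so that $3/(\rho-1)\le600^{-c_0}/(17e)$. The first term of (11) is then at most $6N^{216\rho}e^{-K}600^{-c_0K}$.
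- Choose $K=\lceil c_2\ln N\rceil$, with the absolute constant $c_2$ so large that this term is at most $\eta/2$. Now $G,m,r_0$ and $1/\eta$ are bounded by fixed powers of $N$.
- Choose $C_0$ so large that $\tau_2\le m^{-3}$ and the second term of (11) is at most $\eta/2$.

Thus Lemma 5 applies. Requirements 1 and 3 of Definition 1 follow after a further increase of $C_0$.

*The estimate.* If some $|c_a|>2$, the unit outputs 0. Otherwise let $\hat W_a(t)$ be the prediction of table $a$ at $tw$. The unit applies Lemma 6 to $\hat g_0=\hat f(z)$ and
$$\hat X(t)=\hat W_0(t),\qquad\hat Y(t)=\frac1h\sum_{a=1}^nc_a\big(\hat W_a(t)-\hat W_0(t)\big),$$
and outputs the real part of the result.

Suppose that training on $w$ changes nothing, and put $g(t)=F(t\xi^w)$. By (3), $g$ satisfies the hypotheses of Lemma 6. By Lemma 5, (9) and the first part of (10), $\hat W_a(t)$ is within $2\beta$ of $F(h\xi^a+t\xi^w)\,g(it)$. In particular $|\hat X-X|\le2\beta$.

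Let $\zeta=\sum_ac_a\xi^a$, which is a second representation of $w$. Then
$$\sum_ac_a\big(F(t\xi^w+h\xi^a)-g(t)\big)\approx F(t\xi^w+h\zeta)-g(t)\approx g(t+h)-g(t)\approx hg'(t).$$
By (3), the first and last steps have error $O(n^2\Omega^2h^2)$. The middle step has error at most $2\tau_2$, by the audits of the two representations of $(t+h)w$. Since $|g(it)|\le N^{24}$, we obtain $|\hat Y-Y|\le N^{30}h=N^{-c_1}$.

Lemma 6 therefore returns $g(1)$ to within $1/N$. The audit of $\xi^w$ gives $|g(1)-f(z+w)|\le\tau_2\le1/N$. This proves requirement 2. ∎

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $0<\varepsilon\le H/2$ and $0<\delta<1$, and put $M=b\,(nH/\varepsilon)^C$. Let $0\preceq Q\preceq4^bI$ be unknown, and let $f\in\mathcal H_Q$ have norm at most $H$. Suppose that between trials the algorithm can query $f$ anywhere in $\mathbb R^n$ to within $H(nH/\varepsilon)^{-C}$.*

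*Then for every sequence of patterns of diameter at most one, even if it is chosen adaptively, the following hold with probability at least $1-\delta$.*

1. *Each trial takes time polynomial in $n$, $H/\varepsilon$, $b$ and $\ln(2/\delta)$.*
2. *We have $|\hat y_t-f(x_t)|\le\varepsilon$ on all but at most $M$ trials.*
3. *For every $\ell$ and all real outcomes $y_1,\dots,y_\ell$,*
$$\sum_{t=1}^\ell(y_t-\hat y_t)^2\le L+2\sqrt{LB}+B,$$
*where $L=\sum_{t=1}^\ell(y_t-f(x_t))^2$ and $B=4H^2M+\varepsilon^2\ell$.*

*Proof.* Apply Theorem 1 and Lemma 7 to $f/H$ with accuracy $\varepsilon/H$, so that $N=(nH/\varepsilon)^\kappa$. This gives the first two claims. Since the predictions lie in $[-H,H]$, it also gives $\sum_t(\hat y_t-f(x_t))^2\le B$. The third claim follows from the triangle inequality in $\mathbb R^\ell$. ∎

**Random patterns.** Suppose that the patterns are drawn independently from any distribution on a set of diameter at most one. Run the algorithm until it passes $\lceil\ln((M+1)/\delta)/\varepsilon'\rceil$ consecutive trials without an update. Its predictor changes only at updates, so at most $M+1$ predictors are tried. With probability at least $1-2\delta$, the last one is $\varepsilon$-accurate outside a set of probability $\varepsilon'$. It can be evaluated without the oracle.

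**The role of the queries.** Let $Q$ equal $2\ln2$ times the projection onto $j$ coordinates. On $\{0,1\}^j$ the Gram matrix of $k_Q$ has least eigenvalue $2^{-j}$. So every $\pm1$-valued function of these $j$ bits extends to an element of $\mathcal H_Q$ of norm at most $2^j$. Rescaling the cube to unit diameter gives $b=O(\log n)$.

A version of Theorem 2 that saw only the values $f(x_t)$ would therefore learn juntas on $\log n$ variables in polynomial time. No such algorithm is known [19], and none exists in the statistical query model [20].

**Limitations.** The constant $C$ is large, and we have not tried to reduce it. The algorithm returns a predictor and not a bandwidth matrix. The loss bound in Theorem 2 is relative to the function being queried, whereas the bound of [1] needs no queries and lets the comparator be chosen after the data are seen.
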